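\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{xspace}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mSS}{\text{SS}}
\newcommand{\mE}{\textbf{E}\xspace}
\newcommand{\mET}{\textbf{ET}\xspace}
\newcommand{\mNP}{\textbf{NP}\xspace}
\newcommand{\mSD}{\textbf{SD}\xspace}
\newcommand{\mTV}{\ensuremath{\mathbf{T}^{*}}\xspace}
\newcommand{\mTH}{\ensuremath{\mathbf{T}^{>}}\xspace}

\begin{document}
\title{Self-Duality and Veto-Free Transfer in Voting Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Abe's theorem that efficiency, equal treatment, the null player property, self-duality, and transfer among games without veto players characterize the Shapley-Shubik index on monotonic voting games.
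The proof considers a counterexample with the largest number of winning coalitions, and it needs no auxiliary lemma or case distinction.
It also shows that, given the other four axioms, transfer is needed only among games in which more than half of all coalitions win.
\end{abstract}

\section{Introduction}\label{SEC_INTRO}
The power index of Shapley and Shubik (1954) is the restriction of the Shapley value (Shapley, 1953) to voting games. Suppose that the players declare their support for a proposal one after another. Exactly one of them, the \textit{pivotal} player, turns the group of supporters from a losing coalition into a winning one. The index gives each player the fraction of orderings in which that player is pivotal.

Its classical axiomatization is due to Dubey (1975), who replaced Shapley's additivity by the \textit{transfer} axiom. Later work has varied the form of this axiom. Laruelle and Valenciano (2001) and Malawski (2002), for example, use conditions on how power responds when a single coalition changes its status. Abe (2026) instead restricted the games to which the axiom applies. He proved that transfer among games without veto players suffices when it is combined with efficiency, equal treatment, the null player property, and \textit{self-duality} (Sudh\"{o}lter, 1997; Funaki, 1998). The last axiom asks that power stay the same when the winning coalitions are replaced by the blocking ones.

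Abe's proof, the only earlier one we know of, rests on eight auxiliary results. He shows that the veto-free games and their duals form two lattices, and that only the dictator games lie outside both. He then carries the transfer identity over to the dual lattice, checks that this lattice contains the required unanimity games, and extends an inclusion-exclusion formula of Einy (1987) to sublattices. The theorem follows by considering three cases.

We replace these steps by one extremal choice. Among the games on which an index satisfying the axioms differs from the Shapley-Shubik index, take one with the most winning coalitions. Its dual is also a counterexample, so at least half of its coalitions win. Making one more coalition winning therefore leaves no veto player, and a single application of transfer gives a contradiction.

Several ingredients are classical. The use of transfer to reduce to unanimity games comes from Dubey (1975), and induction on the number of winning coalitions appears in the treatment of the Banzhaf index by Dubey and Shapley (1979). Changing one coalition at a time is the device of Laruelle and Valenciano (2001) and Malawski (2002). Our contribution is to run the induction from the games with the most winning coalitions and to use self-duality within the same step, which makes the absence of veto players automatic.

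Section \ref{SEC_PREL} fixes the notation, and Section \ref{SEC_AX} states the axioms and results. Section \ref{SEC_CONC} concludes. The proofs are in Section \ref{SEC_PROOF} and use no result from the literature.

\section{Preliminaries}\label{SEC_PREL}
We follow the notation of Abe (2026). Fix a player set $N=\{1,\ldots,n\}$ with $n\geq 1$.\footnote{Abe (2026) assumes $n\geq 3$, since smaller player sets need neither self-duality nor transfer. The argument below is the same for all $n$.} Its $2^n$ subsets, including the empty set, are called \textit{coalitions}. A \textit{voting game} is a map $v:2^N\rightarrow\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$ that is monotonic: $S\subseteq T$ implies $v(S)\leq v(T)$. We write $\mV_N$ for the finite set of these games.

A coalition $S$ is \textit{winning} in $v$ if $v(S)=1$ and \textit{losing} if $v(S)=0$. The winning coalitions form the set $W_v$. The terms \textit{minimal winning} and \textit{maximal losing} refer to set inclusion. For $\emptyset\neq T\subseteq N$, the \textit{unanimity game} $u_T$ has the supersets of $T$ as its winning coalitions. Thus the unanimity games are the voting games with exactly one minimal winning coalition.

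A \textit{veto player} of $v$ is a player who belongs to every winning coalition, and $\mV_N^*$ is the set of voting games that have none. Player $i$ is \textit{null} in $v$ if $v(S\cup\{i\})=v(S)$ for all $S$. Two players $i,j$ are \textit{symmetric} in $v$ if $v(S\cup\{i\})=v(S\cup\{j\})$ whenever $S$ contains neither of them.

A \textit{power index} is any map $\phi:\mV_N\rightarrow\mR^n$. The \textit{Shapley-Shubik index} is
\begin{equation}\label{EQ_SS}
\mSS_i(v)=\frac{1}{n!}\sum_{\pi}\bigl(v(P_i^\pi\cup\{i\})-v(P_i^\pi)\bigr),
\end{equation}
where $\pi$ runs over the orderings of $N$ and $P_i^\pi$ is the set of players before $i$ in $\pi$.\footnote{Each $S\subseteq N\setminus\{i\}$ equals $P_i^\pi$ for $|S|!\,(n-|S|-1)!$ orderings. Grouping terms gives the usual sum over coalitions.} Player $i$ is \textit{pivotal} in $\pi$ when the corresponding summand equals one.

\section{Axioms and Results}\label{SEC_AX}
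\subsection{Axioms}
The first three requirements on a power index $\phi$ are the usual ones. Each is imposed on all $v\in\mV_N$.
\begin{itemize}
\item[] \textbf{Efficiency (\mE).} $\phi_1(v)+\cdots+\phi_n(v)=1$.
\item[] \textbf{Equal Treatment (\mET).} $\phi_i(v)=\phi_j(v)$ whenever $i$ and $j$ are symmetric in $v$.
\item[] \textbf{Null Player (\mNP).} $\phi_i(v)=0$ whenever $i$ is null in $v$.
\end{itemize}

The other two compare different games. For $v,w\in\mV_N$, let $v\vee w$ and $v\wedge w$ be the voting games whose sets of winning coalitions are $W_v\cup W_w$ and $W_v\cap W_w$, respectively. The transfer axiom of Dubey (1975) imposes the identity
\begin{equation}\label{EQ_T}
\phi(v\vee w)+\phi(v\wedge w)=\phi(v)+\phi(w)
\end{equation}
on all pairs of voting games. The \textit{dual} of $v$ is given by $d_v(S)=1-v(N\setminus S)$. It is a voting game, because $d_v(\emptyset)=0$, $d_v(N)=1$, and complementation reverses inclusion. Its winning coalitions are the complements of the losing coalitions of $v$.
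\begin{itemize}
\item[] \textbf{Self-Duality (\mSD).} $\phi(d_v)=\phi(v)$ for all $v\in\mV_N$.
\item[] \textbf{Veto-Free Transfer (\mTV).} Identity (\ref{EQ_T}) holds for all $v,w\in\mV_N^*$.
\end{itemize}

\subsection{Axiomatization}
The following is the main theorem of Abe (2026, Proposition 3.5).

\begin{proposition}\label{PROP_MAIN}
The Shapley-Shubik index satisfies \mE, \mET, \mNP, \mSD, and \mTV, and it is the only power index on $\mV_N$ that does.
\end{proposition}

Our proof calls on transfer only for the pairs of games covered by the next axiom.
\begin{itemize}
\item[] \textbf{Above-Half Transfer (\mTH).} Identity (\ref{EQ_T}) holds for all $v,w\in\mV_N$ with $|W_v|>2^{n-1}$ and $|W_w|>2^{n-1}$.
\end{itemize}
A player belongs to only $2^{n-1}$ coalitions, so these games have no veto player. Hence \mTV implies \mTH, and we obtain the following refinement with no further work.

\begin{proposition}\label{PROP_HALF}
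The Shapley-Shubik index satisfies \mE, \mET, \mNP, \mSD, and \mTH, and it is the only power index on $\mV_N$ that does.
\end{proposition}

Two examples, which play no part in the proofs, show how the two transfer axioms differ.
\begin{itemize}
\item For $n\geq 4$, \mTH alone does not imply \mTV. Let $g$ be the game in which a coalition wins when it has at least $n-1$ members, and let $\phi$ differ from $\mSS$ at $g$ and nowhere else. Take distinct coalitions $A,B$ of size $n-2$, and let $g_A$ and $g_B$ arise from $g$ by making $A$ and $B$ winning, respectively. These games are veto-free and $g_A\wedge g_B=g$, so $\phi$ violates \mTV.

On the other hand, $g$ occurs in no identity required by \mTH. To see this, note first that $|W_g|=n+1<2^{n-1}$, so $g$ could occur only as $v\wedge w$. Suppose that $v\wedge w=g$ with $|W_v|,|W_w|>2^{n-1}$. There are $2^{n-1}$ complementary pairs of coalitions, so there are $S,T$ with $S,N\setminus S\in W_v$ and $T,N\setminus T\in W_w$. The four unions of a member of the first pair with a member of the second win in $g$. Their complements partition $N$ and have at most one member each. This forces $n=4$ and, after relabeling, $S=\{1,2\}$ and $T=\{1,3\}$. Every one-player coalition is then losing in both games, since otherwise some two-player coalition would win in both. Each game has at least nine winning coalitions, and hence at least four of the six two-player coalitions win in it. Some two-player coalition therefore wins in both games, a contradiction. Thus $\phi$ satisfies \mTH.

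\item For $n\geq 3$, the games with more than $2^{n-1}$ winning coalitions are not closed under $\wedge$, so the sublattice argument of Abe (2026) does not apply to them directly. Indeed, the duals of $u_{\{1,2\}}$, $u_{\{1,3\}}$, and $u_{\{2,3\}}$ each have $3\cdot 2^{n-2}$ winning coalitions. Their meet is majority rule among players $1,2,3$, which has exactly $2^{n-1}$.
\end{itemize}

\section{Conclusion}\label{SEC_CONC}
A game and its dual have $2^n$ winning coalitions in total, while a game with a veto player has at most $2^{n-1}$. These two counts explain Abe's characterization. Self-duality confines attention to games in which at least half of the coalitions win. From there, an induction that only adds winning coalitions never applies transfer to a pair that includes a game with a veto player.

\section{Proofs}\label{SEC_PROOF}

\noindent\textbf{Proposition \ref{PROP_MAIN}.}
The Shapley-Shubik index satisfies \mE, \mET, \mNP, \mSD, and \mTV, and it is the only power index on $\mV_N$ that does.
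\begin{proof}
\textit{The axioms hold for $\mSS$.} This verification is standard. Each ordering has exactly one pivotal player, and that player is not null, which gives \mE and \mNP. If $i$ and $j$ are symmetric, interchanging them matches the orderings in which $i$ is pivotal with those in which $j$ is, which gives \mET. If $P$ and $Q$ are the sets of players before and after $i$ in an ordering, then $d_v(Q\cup\{i\})-d_v(Q)=v(P\cup\{i\})-v(P)$, so reversing the orderings gives \mSD. Finally, \mTV holds because (\ref{EQ_SS}) is linear in $v$ and $(v\vee w)+(v\wedge w)=v+w$.

\medskip
\noindent\textit{Uniqueness.} Let $\phi$ satisfy the axioms, and call a game \textit{bad} if $\phi$ and $\mSS$ differ on it. No unanimity game $u_T$ is bad: by \mNP, \mET, and \mE, both indices give $0$ to each player outside $T$ and $1/|T|$ to each player in $T$.

Suppose that there is a bad game, and choose a bad $v$ with $|W_v|$ as large as possible. By \mSD, $d_v$ is bad too. This has two consequences. First, $|W_v|\geq|W_{d_v}|=2^n-|W_v|$, so
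\begin{equation}\label{EQ_HALF}
|W_v|\geq 2^{n-1}.
\end{equation}
Second, $d_v$ is not a unanimity game, so it has two distinct minimal winning coalitions. Their complements $A$ and $B$ are maximal losing coalitions of $v$. Both are nonempty, since neither contains the other. Hence $W_v\cup\{A\}$ and $W_v\cup\{B\}$ are the sets of winning coalitions of voting games $v_A$ and $v_B$, and $v_A\wedge v_B=v$.

By (\ref{EQ_HALF}), each of $v_A$ and $v_B$ has more than $2^{n-1}$ winning coalitions. As a player belongs to only $2^{n-1}$ coalitions, neither game has a veto player. Thus \mTV gives
\[
\phi(v)=\phi(v_A)+\phi(v_B)-\phi(v_A\vee v_B),
\]
and the same identity holds for $\mSS$. The three games on the right have more winning coalitions than $v$, so none of them is bad. Therefore $\phi(v)=\mSS(v)$, a contradiction.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_HALF}.}
The Shapley-Shubik index satisfies \mE, \mET, \mNP, \mSD, and \mTH, and it is the only power index on $\mV_N$ that does.
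\begin{proof}
Since \mTV implies \mTH, the index $\mSS$ satisfies these axioms. The uniqueness argument above applies transfer only to $v_A$ and $v_B$, each of which has more than $2^{n-1}$ winning coalitions. It therefore remains valid with \mTH in place of \mTV.
\end{proof}

\end{document}
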